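# A Universality Theorem on Walk States for Adaptive Sparse Higher-Order Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order graph neural networks become affordable when they keep only some node tuples, for example those along short walks. One may hope that a learned selection of tuples would count many more substructures under the same budget. We determine how much any selection can gain, allowing arbitrary order, depth and update functions. Suppose a network keeps $O(n^\alpha\Delta^t)$ tuples on graphs with $n$ nodes and maximum degree $\Delta$. We prove that every motif count it determines is also determined by one fixed network, whose states lie on $\lfloor\alpha\rfloor$ walks of total length $O_\alpha(t\log^2t)$. Hence the optimal exponent of $n$ is always an integer, adaptivity never improves it, and subquadratic cost can be reduced to linear cost. A logarithmic loss in the exponent of $\Delta$ is unavoidable. We construct patterns that an adaptive network counts at cost $O(n\Delta^t)$, whereas walks and all other fixed templates need cost $n\Delta^{\Omega(t\log t)}$. All lower bounds are unconditional.

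## 1 Introduction

Counting substructures is a standard measure of the expressiveness of graph neural networks (GNNs) [30]. For dense higher-order models, this measure is well understood. The $k$-dimensional folklore Weisfeiler–Lehman test ($k$-FWL) counts homomorphisms from exactly the patterns of treewidth at most $k$ [10, 11, 25]. However, it uses $n^{k+1}$ messages per layer even on very sparse inputs.

Practical models therefore discard most tuples. Bai et al. [4] start from non-backtracking walks, close them under local replacements, and run FWL-style aggregation on the resulting states. They ask which unit should be lifted and how sparsification should control expressiveness. They also propose learning the selection under a compute budget. Comparisons between individual architectures cannot settle these matters, because a better selection rule might always exist. This leaves two questions: *(i) can any sparse architecture count substantially more than walk states at comparable cost? (ii) does it help to choose the states adaptively?*

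We answer both in a model where the selection is arbitrary and free, and only the retained tuples are charged. We make **three contributions**.

- **Universality of walk states.** Every motif count available at cost $O(n^\alpha\Delta^t)$ is available on $\lfloor\alpha\rfloor$ walks of total length $O_\alpha(t\log^2t)$, whatever the size of the motif. For $\alpha<2$, the ordered architecture of [4] already suffices, on graphs where every component contains a seed walk.
- **Integer cost exponents.** For every family of motif counts, the optimal exponent of $n$ is an integer or infinite, and we characterize it by tree decompositions. Subquadratic cost is possible exactly when the patterns have bounded treewidth and no long geodesic cycles.
- **The gain from adaptivity.** At cost linear in $n$, adaptivity reduces the exponent of $\Delta$ for a pattern $F$ by a factor of at most $O(\log|F|)$. This factor is attained by a rule that selects states according to walk counts.

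## 2 Preliminary concepts

### 2.1 The basic notation

Graphs are finite, simple and undirected. An input graph $G$ has $n$ nodes, and $\Delta$ is the larger of $1$ and its maximum degree. We write $\mathcal N(v)$ for a neighborhood, $|F|$ for the number of nodes of $F$, and $\{\!\{\cdot\}\!\}$ for a multiset. Logarithms have base two.

**Tuples and projections.** The atomic type $\mathrm{atp}(\mathbf x)$ of a tuple records its length and the equalities and adjacencies among its entries. For an $a$-tuple $\mathbf x$ and any map $\iota:[b]\to[a]$, the tuple $\mathbf x\circ\iota=(x_{\iota(1)},\dots,x_{\iota(b)})$ is a *projection* of $\mathbf x$. The empty tuple $()$ is allowed.

**Motif counts.** A *pattern* is a connected graph with at least one edge. A *motif count* is a finite sum $f=\sum_i\lambda_i\hom(F_i,\cdot)$, where the $F_i$ are pairwise non-isomorphic patterns and all $\lambda_i\ne0$. The $F_i$ form its *support*. The subgraph count and the induced subgraph count of a pattern are motif counts [7]. The functions $\hom(F_i,\cdot)$ are linearly independent, and they are multiplicative under the categorical product $G\times K$ [21].

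### 2.2 The tree decompositions and random partitions

A *tree decomposition* of $F$ is a family of bags $B_j\subseteq V(F)$ indexed by a tree. Every edge lies in a bag, and the bags containing any node form a nonempty subtree. The treewidth $\mathrm{tw}(F)$ is the least possible maximum bag size minus one.

Two node sets *touch* if they intersect or an edge joins them. A *bramble* is a nonempty family of nonempty, connected, pairwise touching sets. A set *hits* the bramble if it meets every member.

**Fact 2.1** (Seymour and Thomas [29]). *Every bramble is hit by some bag of every tree decomposition. A graph of treewidth $\tau$ has a bramble that no set of at most $\tau$ nodes hits.*

Consider random partitions $P_0,P_1,\dots$ of $V(F)$ such that nodes in a common part of $P_i$ have distance less than $2^i$ in $F$. For an edge $e$, put $\rho_i(e)=2^i\Pr[P_i\text{ separates the ends of }e]$.

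**Fact 2.2.** *There is an absolute constant $C$ such that, for every pattern $F$, each of the following can be achieved for all edges $e$.*

1. *$\sum_i\rho_i(e)\le C\log|F|$.*
2. *$\rho_i(e)\le C\log(2+\mathrm{tw}(F))$ for all $i$.*

Item 1 follows by cutting the random dominating ultrametric of Fakcharoenphol, Rao and Talwar [13], whose expected stretch is $O(\log|F|)$, at each scale. Item 2 is the padded decomposition theorem of Filtser et al. [16, Theorem 2], applied to balls of radius one.

## 3 Related work

**Sparse higher-order GNNs.** Existing designs restrict replacements to neighbors [23], bound the number of components of a state [24, 31], follow graph connectivity [6], or lift walks [4]. The counting power of several fixed architectures is known exactly [19, 25, 30]. Our bounds instead hold simultaneously for all tuple architectures within a budget.

**Symmetric circuits.** Lower bounds through orbit sizes come from the theory of symmetric circuits [3]. Dawar, Pago and Seppelt [8] characterize symmetric circuits of polynomial orbit size by treewidth; see also [12]. A circuit has one wiring for all inputs of a given size. Our networks choose their wiring from the input, and their cost also depends on distances in the pattern.

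**Adaptive pattern counting.** Splitting the input by degrees goes back to Alon, Yuster and Zwick [2], and underlies submodular width [1, 22]. Lower bounds are known under fine-grained hypotheses and for semiring circuits [14, 15]. When cost is measured by the number of edges, the exponents are fractional and the candidate width parameters differ [20]. We find integer exponents once $n$ and $\Delta$ are separated.

**Borrowed ideas.** Our lower bound uses the parity construction of Cai, Fürer and Immerman [5] in Roberson's form [27], with the usual bramble strategy (see [25]). We combine it with embeddings by connected sets [14, 22] and the product argument of [7, 28]. Walk width is related to connected treewidth [9] and coarse treewidth [26]. The separation uses diamond graphs, familiar from online Steiner trees [18], and moat packings [17].

## 4 Method

### 4.1 Overview

We define a general model of sparse higher-order message passing and a fixed family of walk-state networks inside it. We then introduce weightings of a pattern, which turn a cost bound into a constraint on tree decompositions.

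### 4.2 The sparse tuple networks

A *sparse tuple network* assigns to every tuple $\mathbf x$, of any length, a color $c^{(p)}(\mathbf x)$ at each layer $p$. The special color $\bot$ means that $\mathbf x$ is not retained. The *states* at layer $p$ form the set $\mathcal T_p(G)=\{\mathbf x\mid c^{(p)}(\mathbf x)\neq\bot\}$. Initially all colors are $\bot$, and

$$c^{(p+1)}(\mathbf x)=\mathrm{UPD}_p\Big(\mathrm{atp}(\mathbf x),\ \big(c^{(p)}(\mathbf x\circ\iota)\big)_\iota,\ \{\!\{(\iota,c^{(p)}(\mathbf y))\mid \mathbf y\in\mathcal T_p(G),\ \mathbf y\circ\iota=\mathbf x\}\!\}\Big).\tag{1}$$

The functions $\mathrm{UPD}_p$ are arbitrary and may return $\bot$. Thus each layer may create and delete states on the basis of features already computed. The empty tuple serves as a global state and as the readout.

The *cost* on $G$ is $\sup_p|\mathcal T_p(G)|$. Constants in cost bounds may depend on the network. The network *determines* $f$ if $f(G)=f(H)$ whenever $()$ has the same color in $G$ and $H$ at every layer.

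*Remark* 4.1 (Scope). A message between two tuples is represented by their concatenation, and a bounded-size set by its orderings. An FWL replacement bundle is a state $(\mathbf x,s)$, which reads all replacements as projections. In particular, the default L2GNN of [4] has cost $O(n\Delta^4)$. Depth, feature size and the work of selecting states are not charged, which only strengthens the lower bounds.

A *template* is a graph $Q$ with a tuple $\mathbf u$ of its nodes. Its *matches* in $G$ are the images of $\mathbf u$ under induced embeddings of $Q$. A network is *templated* if, for some finite list of templates, all states are matches and all matches are states from some layer on. This covers every fixed existential first-order selection rule, including walks, bounded distances, connected tuples and local closures.

### 4.3 The walk-state networks

A node set is *$(k,\ell)$-walkable* if it is covered by at most $k$ walks of total length at most $\ell$. The network $\mathsf W(k,\ell)$ retains the tuples of length at most $k+\ell$ whose entries form a $(k,\ell)$-walkable set. Its first layer creates the concatenations of such walks, and its second adds their projections of length at most $k+\ell$. All later updates are injective on these states. The network is templated and has cost $O(n^k\Delta^\ell)$.

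The *$k$-walk width* $\mathrm{ww}_k(F)$ is the least $\ell$ for which $F$ has a tree decomposition with $(k,\ell)$-walkable bags.

We also use the *ordered closure model* of [4]. At order $\kappa$, its seeds are the non-backtracking walks with $\kappa$ nodes. A closure step adds each replacement $\mathbf x_{(i\to s)}$ of a present tuple, for $s\in\mathcal S(\mathbf x)=\bigcup_i\mathcal N(x_i)$. Colors start as atomic types. Each update injectively combines the old color with the multiset of vectors $(c(\mathbf x_{(i\to s)}))_{i\le\kappa}$, over those $s\in\mathcal S(\mathbf x)$ whose replacements are all present. The readout is the multiset of colors.

### 4.4 The weightings of a pattern

A *weighting* assigns a number $\mu(S)\ge0$ to each $S\subseteq V(F)$. It defines

$$h(X)=\sum_{S\cap X\ne\emptyset}\mu(S),\qquad L=\max_vh(\{v\}),\qquad D=\max_{(u,v):\,uv\in E(F)}\ \sum_{S:\,v\in S,\ u\notin S}\mu(S).\tag{2}$$

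We will realize these numbers in input graphs with $n=O(q^L)$ and $\Delta=O(q^D)$. Retaining one tuple over $X$ will force a network to retain $q^{h(X)}$ tuples.

## 5 Theoretical properties

All proofs appear in Appendix A.

### 5.1 The expressive power of a budget

**Proposition 5.1** (Walk width suffices). *If $\mathrm{ww}_k(F)\le\ell$, then $\mathsf W(k,\ell)$ determines $\hom(F,\cdot)$.*

**Proposition 5.2** (Local closure suffices). *If $\mathrm{ww}_1(F)\le\ell$, then the ordered closure model of order $\kappa=2\ell+1$ with $6\kappa$ closure steps determines $\hom(F,\cdot)$ on graphs in which every component contains a seed. It has $O(n\Delta^{7\kappa})$ states and bundles.*

**Proposition 5.3** (The budget inequality). *Let $\alpha\ge1$ and $t\ge0$. Suppose a sparse tuple network of cost $O(n^\alpha\Delta^t)$ determines a motif count with $F$ in its support. Then, for every weighting, $F$ has a tree decomposition whose bags all satisfy $h(B)\le\alpha L+tD$.*

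**Theorem 5.4** (Universality of walk states). *For every $\alpha\ge1$ there is a constant $C_\alpha$ with the following property. Let $k=\lfloor\alpha\rfloor$ and $t\ge2$. If a sparse tuple network of cost $O(n^\alpha\Delta^t)$ determines a motif count $f$, then every $F$ in the support of $f$ satisfies*

$$\mathrm{ww}_k(F)\le C_\alpha\,t\cdot\min\{\log^2t,\ \log|F|\}.$$

*In particular, $\mathsf W(k,\lceil C_\alpha t\log^2t\rceil)$ determines $f$.*

The theorem also limits lossless sparsification. The distinguishing power of $k$-FWL, subgraph GNNs and local higher-order GNNs is given by homomorphism counts [10, 11, 30]. If any sparse tuple network of cost $O(n^\alpha\Delta^t)$ is as expressive as such an architecture, then so is this single walk-state network.

### 5.2 The complexity of counting motifs

Let $\mathcal M$ be a family of motif counts, and let $\mathcal F$ be the union of their supports. The *cost exponent* of $\mathcal M$ is the infimum of all $\alpha\ge1$ for which there is a $t$ such that each $f\in\mathcal M$ is determined at cost $O(n^\alpha\Delta^t)$. Each $f$ may use its own network.

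**Corollary 5.5** (Integer exponents). *The cost exponent of $\mathcal M$ is the least integer $k$ such that $\mathrm{ww}_k$ is bounded on $\mathcal F$, or infinity if there is none. When finite, it is attained by a single network $\mathsf W(k,\ell)$.*

A cycle is *geodesic* if distances along it equal distances in the graph.

**Corollary 5.6** (Subquadratic cost is linear cost). *The following statements are equivalent.*

1. *The cost exponent of $\mathcal M$ is less than two.*
2. *Some $\mathsf W(1,\ell)$ determines all of $\mathcal M$.*
3. *The patterns in $\mathcal F$ have bounded treewidth, and their geodesic cycles have bounded length.*

### 5.3 The gain from adaptivity

**Theorem 5.7** (Adaptivity gains a logarithmic factor). *There are $c>0$, patterns $F_s$, and integers $t_s\to\infty$ with $\log|F_s|=\Theta(\log t_s)$ such that the following hold.*

1. *A sparse tuple network of cost $O(n\Delta^{t_s})$ determines $\hom(F_s,\cdot)$.*
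2. *For each $k$ and all large $s$, the network $\mathsf W(k,\ell)$ determines it only if $\ell\ge c\,t_s\log t_s$.*
3. *A templated network of cost $O(n\Delta^t)$ determines it only if $t\ge c\,t_s\log t_s$.*

Thus the bound $t\log|F|$ in Theorem 5.4 is optimal up to a constant. The bound $t\log^2t$ is within one logarithmic factor of optimal.

## 6 Examples

**Cliques.** Give weight one to each singleton of $K_m$. Proposition 5.3 yields $m\le\alpha+t$, while $\mathrm{ww}_1(K_m)=m-1$. At cost linear in $n$, the optimal cost is therefore $n\Delta^{m-1}$.

**Cycles.** Give weight one to each arc of $\lfloor m/2\rfloor$ nodes in $C_m$. Then $L=\lfloor m/2\rfloor$ and $D=1$. These arcs form a bramble, so $m\le\alpha\lfloor m/2\rfloor+t$. Conversely, the bags $\{v_0,v_i,v_{i+1}\}$ show that $\mathrm{ww}_1(C_m)\le\lceil m/2\rceil$. Hence $n\Delta^{\lceil m/2\rceil}$ is the optimal linear cost of $\hom(C_m,\cdot)$. In particular, no selection rule within the $O(n\Delta^4)$ budget of the default L2GNN counts 9-cycles.

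## 7 Conclusion

For motif counting, walk states are universal among sparse tuple networks up to polylogarithmic factors in the exponent of the degree. They attain the optimal exponent of $n$, which is always an integer. Adaptive selection can still outperform every fixed template, and its largest gain in the degree exponent is logarithmic in the pattern size.

## A Additional material

### A.1 Proof of Proposition 5.1

We first record a counting recursion used in all our upper bounds. Take a rooted tree decomposition $(B_j)$ of $F$, sets $U_j\supseteq B_j$, and sets $R_j$ of homomorphisms $F[U_j]\to G$, viewed as tuples. For $\mathbf y\in R_j$, let $e_j(\mathbf y)$ count the members of $R_j$ that agree with $\mathbf y$ on $B_j$. Define

$$g_j(\mathbf y)=\frac1{e_j(\mathbf y)}\prod_{i\text{ child of }j}\ \ \sum_{\substack{\mathbf y'\in R_i\\ \mathbf y'=\mathbf y\text{ on }B_i\cap B_j}}g_i(\mathbf y').\tag{3}$$

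The product depends only on $\mathbf y|_{B_j}$. Summing over all $\mathbf y$ with a given restriction to $B_j$ therefore cancels $e_j$ and leaves the usual dynamic program on a tree decomposition. So the sum of $g_j$ at the root counts the maps $V(F)\to V(G)$ whose restriction to each $B_j$ extends to a member of $R_j$. These maps are homomorphisms, since every edge lies in a bag.

A network whose states include the sets $R_j$ and their restrictions can evaluate (3). Each sum is collected at a common projection and then read back.

*Proof.* Let $U_j$ be the set of nodes on the walks covering $B_j$, and let $R_j$ contain all homomorphisms $F[U_j]\to G$. Homomorphisms map walks to walks, so these tuples and their restrictions are states of $\mathsf W(k,\ell)$. The updates are injective. Hence each quantity in (3) is a function of the corresponding color after finitely many layers, and the color of $()$ determines $\hom(F,G)$. □

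### A.2 Proof of Proposition 5.2

*Proof.* There are $O(n\Delta^{\kappa-1})$ seeds. Each closure step, and the final choice of a candidate, multiplies the count by $O(\Delta)$. This gives the size bound.

**Present tuples.** Suppose the entries of a $\kappa$-tuple lie on a walk $\omega$ of length between $1$ and $2\kappa$. Some seed contains a node at distance less than $\kappa$ from the start of $\omega$. Otherwise, the first $\kappa$ nodes of a shortest path from that start to a seed would form such a seed.

Use the position of this node as a cursor. Move it to the start of $\omega$ and then along $\omega$, in at most $3\kappa$ replacements. Every node of $\omega$ is adjacent to the cursor at some time, so each other position can be set to its target by one replacement. Finally, move the cursor back to its own target. This takes at most $6\kappa$ steps in total.

Call a tuple *connected* if its entries induce a connected subgraph. It follows that every connected $\kappa$-tuple is present, together with all its replacements by candidates.

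**Local sums.** Call a function $g$ on $a$-tuples *readable* if, at some layer, the color of any connected $\kappa$-tuple $\mathbf x$ determines $g(\mathbf x\circ\iota)$ for every injective $\iota$. Functions of the atomic type are readable. Readability is preserved by pointwise operations, by permuting arguments, and by adding unused arguments.

Let $a<\kappa$, and let $g$ be readable on $(a+1)$-tuples. Define $g'(\mathbf y)=\sum_{s\in\mathcal N(y_i)}g(\mathbf y,s)$ for connected $\mathbf y$, and $g'(\mathbf y)=0$ otherwise. We claim that $g'$ is readable.

Suppose $\mathbf x$ and $\mathbf y=\mathbf x\circ\iota$ are connected. Link two positions of $\mathbf x$ when their entries are equal or adjacent. Extend a spanning tree on $\iota([a])$ to all positions, and take a leaf $j\notin\iota([a])$. This choice depends only on $\iota$ and $\mathrm{atp}(\mathbf x)$. The color of $\mathbf x_{(j\to s)}$ reveals whether $s\in\mathcal N(y_i)$. If so, that tuple is connected, and its color determines $g(\mathbf y,s)$. The next color of $\mathbf x$ therefore determines $g'(\mathbf y)$.

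**Counting.** Choose $U_j$ and $R_j$ as in Appendix A.1. Since $F$ is connected, we may assume that bags are nonempty and adjacent bags intersect. Each sum in (3), including the one defining $e_j$, ranges over homomorphisms of a connected graph with at least one prescribed value. It is thus an iterated local sum on connected tuples with at most $2\ell+1$ entries. The same applies to the root sum with its first entry fixed to a node $v$. Reading this value from the constant tuples $(v,\dots,v)$ and summing gives $\hom(F,G)$. □

### A.3 Proof of Proposition 5.3

**The hard graphs.** Fix a finite set $\Omega$, subsets $\Omega_v$ for $v\in V(F)$, and $q\ge2$. Let $E(v)$ be the set of edges at $v$. For $b\in\mathbb F_2^{V(F)}$, the graph $G_b$ has the nodes

$$(v,a,z),\qquad v\in V(F),\quad a\in\mathbb F_2^{E(v)},\quad \textstyle\sum_ea_e=b_v,\quad z\in\mathbb Z_q^{\Omega_v}.$$

Nodes $(v,a,z)$ and $(v',a',z')$ are adjacent if $vv'\in E(F)$, $a_{vv'}=a'_{vv'}$, and $z,z'$ agree on $\Omega_v\cap\Omega_{v'}$.

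We call $v$ the *base* of such a node, also in a product $G_b\times K$. Taking bases is a homomorphism to $F$. The *base set* of a tuple is the set of bases of its entries. Fix a node $r$ of $F$, and let $\mathbf 1_r$ be its indicator vector.

**Lemma A.1.** *Suppose a network determines a motif count $f$ with $F$ in its support, and let $\mathcal B$ be a bramble of $F$. There is a finite list of graphs $K$, depending only on $f$, with the following property. For all $(\Omega_v)$ and $q$, the network has a state whose base set hits $\mathcal B$ on one of the graphs $G_0\times K$ or $G_{\mathbf 1_r}\times K$.*

*Proof.* **The counts differ.** Let $G^\circ$ be the graph on the pairs $(v,z)$ obtained by omitting $a$ from the construction. The lifts to $G_b$ of a homomorphism $F\to G^\circ$ are the solutions of a linear system over $\mathbb F_2$. Its matrix does not depend on $b$, and it is homogeneous for $b=0$. So $G_0$ admits at least as many lifts as $G_{\mathbf 1_r}$.

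The homomorphism $v\mapsto(v,0)$ lifts to $G_0$. It does not lift to $G_{\mathbf 1_r}$, since summing the parity equations would give $0=1$. Hence $\hom(F,G_0)>\hom(F,G_{\mathbf 1_r})$.

Write $f=\sum_i\lambda_i\hom(F_i,\cdot)$. By linear independence, choose graphs $K_j$ such that the matrix $(\hom(F_i,K_j))$ is invertible. Then

$$f(G_0\times K_j)-f(G_{\mathbf 1_r}\times K_j)=\sum_i\lambda_i\big(\hom(F_i,G_0)-\hom(F_i,G_{\mathbf 1_r})\big)\hom(F_i,K_j)$$

is nonzero for some $j$. Put $G=G_0\times K_j$ and $H=G_{\mathbf 1_r}\times K_j$.

**Moving the parity defect.** Call $X\subseteq V(F)$ *small* if it does not hit $\mathcal B$. Suppose that all states on $G$ and $H$ have small base sets. For small $X$, the members of $\mathcal B$ that miss $X$ lie in one component $\beta(X)$ of $F-X$. If $X\subseteq Y$ are small, then $\beta(Y)\subseteq\beta(X)$.

For $\gamma\in\mathbb F_2^{E(F)}$, put $(\partial\gamma)_v=\sum_{e\in E(v)}\gamma_e$. Let $\varphi_\gamma$ add $\gamma|_{E(v)}$ to the coordinate $a$ of each node with base $v$. Define

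$$\Gamma_X=\{\gamma\mid\partial\gamma+\mathbf 1_r\text{ vanishes outside }\beta(X)\}.$$

For $\gamma\in\Gamma_X$, the map $\varphi_\gamma$ is an isomorphism between the parts of $G$ and $H$ with bases in $X$.

Let $X\subseteq Y$ be small. Then $\Gamma_Y\subseteq\Gamma_X$. Moreover, every $\gamma\in\Gamma_X$ agrees with some $\gamma'\in\Gamma_Y$ on all edges meeting $X$. To see this, pick $w\in\beta(Y)$. The vector $\partial\gamma+\mathbf 1_r+\mathbf 1_w$ has even weight and is supported in the connected set $\beta(X)$. It therefore equals $\partial\delta$ for some $\delta$ supported on edges inside $\beta(X)$. Take $\gamma'=\gamma+\delta$.

**The colors agree.** We prove by induction on $p$ that

$$c_G^{(p)}(\mathbf x)=c_H^{(p)}(\varphi_\gamma\mathbf x)$$

whenever $\mathbf x$ has small base set $X$ and $\gamma\in\Gamma_X$. The case $p=0$ is trivial. In the inductive step, the atomic types agree, and the colors of projections agree by induction.

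For the multiset in (1), group the pairs $(\iota,\mathbf y)$ by $\iota$ and by the sequence of bases of $\mathbf y$. Only groups with a small base set $Y\supseteq X$ contribute, in either graph. For such a group, choose $\gamma'\in\Gamma_Y$ as above. Then $\varphi_{\gamma'}$ maps the tuples projecting to $\mathbf x$ bijectively to those projecting to $\varphi_\gamma\mathbf x$. It preserves $c^{(p)}$, including the value $\bot$, by induction. Thus all arguments of (1) agree.

The empty set is small and $0\in\Gamma_\emptyset$. So $()$ always has the same color in $G$ and $H$, contradicting $f(G)\ne f(H)$. □

*Proof of Proposition 5.3.* Call $X$ *heavy* if $h(X)>\alpha L+tD$, and suppose that every tree decomposition has a heavy bag.

Replacing a weighted set by its connected components, each with the same weight, preserves $L$ and $D$ and does not decrease $h$. Heavy sets also remain heavy under small perturbations and under scaling. We may therefore assume that the weights are integers supported on nonempty connected sets.

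Let $\Omega$ contain $\mu(S)$ copies of each $S$, and let $\Omega_v$ consist of the copies containing $v$. Then $h(X)=|\bigcup_{v\in X}\Omega_v|$. Let $F^*$ be the graph on $\Omega$ in which two elements are adjacent if they touch in $F$. Put $\tau=\mathrm{tw}(F^*)$.

Take an optimal tree decomposition $(A_j)$ of $F^*$, and set $B_j=\{v\mid\Omega_v\subseteq A_j\}$. For each edge $uv$, the set $\Omega_u\cup\Omega_v$ is a clique of $F^*$ and so lies in some $A_j$. The indices $j$ with $v\in B_j$ form an intersection of subtrees. Hence $(B_j)$ is a tree decomposition of $F$ with $h(B_j)\le\tau+1$. One bag is heavy, so $\tau+1>\alpha L+tD$.

By Fact 2.1, $F^*$ has a bramble that no $\tau$ elements hit. Replacing each member by the union of its sets gives a bramble $\mathcal B$ of $F$. If $X$ hits $\mathcal B$, then $\bigcup_{v\in X}\Omega_v$ hits the bramble of $F^*$, so $h(X)\ge\tau+1$.

For every $q$, Lemma A.1 now gives a graph $G_b\times K$ with a state whose base set $X$ has $h(X)\ge\tau+1$. This graph has $n=O(q^L)$ and $\Delta=O(q^D)$. The group $\mathbb Z_q^\Omega$ acts on it by translating the coordinates $z$. These translations are automorphisms, so they preserve the colors in (1). The orbit of our state has $q^{h(X)}$ elements. Therefore $q^{\tau+1}=O(q^{\alpha L+tD})$, which fails for large $q$. □

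### A.4 Proof of Theorem 5.4

*Proof.* First give weight one to each singleton. Then $L=D=1$, and Proposition 5.3 gives $\mathrm{tw}(F)+1\le\alpha+t$.

Next take either family of partitions from Fact 2.2. For an integer $m\ge0$, put

$$\mu(S)=\sum_{i=0}^m2^i\Pr[S\in P_i].$$

Then $L=2^{m+1}-1$ and $D=\max_e\sum_{i\le m}\rho_i(e)\le D_m$. Here $D_m=C\log|F|$ for the first family, and $D_m=C(m+1)\log(\alpha+t+1)$ for the second.

Let $\varepsilon=k+1-\alpha>0$, and choose the least $m$ with $\varepsilon2^m>tD_m$. In the two cases, respectively,

$$L=O_\alpha(t\log|F|)\qquad\text{and}\qquad L=O_\alpha(t\log^2t).$$

Proposition 5.3 gives a tree decomposition in which every bag satisfies $h(B)\le\alpha L+tD<(k+1)L$.

Fix a bag $B$. Let $Z_i$ be a maximal subset of $B$ with pairwise distances at least $2^i$, so $Z_0=B$. The nodes of $Z_i$ lie in different parts of each of $P_0,\dots,P_i$. Consequently,

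$$|Z_m|\,L\le h(B)\qquad\text{and}\qquad\sum_{i=0}^m2^i|Z_i|\le h(B).$$

The first inequality gives $|Z_m|\le k$.

For $i<m$, join each node of $Z_i$ to $Z_{i+1}$ by a path of length less than $2^{i+1}$, which exists by maximality. These paths, together with $Z_m$, form a subgraph that contains $B$ and has at most $k$ components. By the second inequality, it has at most $2h(B)$ edges. Traversing a spanning tree of each component covers $B$ by at most $k$ walks of total length less than $4(k+1)L$.

This proves the bound on $\mathrm{ww}_k(F)$. The last assertion follows from Proposition 5.1. □

### A.5 Proofs of Corollaries 5.5 and 5.6

*Proof.* If an exponent $\alpha$ is achievable with a common $t$, Theorem 5.4 bounds $\mathrm{ww}_{\lfloor\alpha\rfloor}$ on $\mathcal F$. Conversely, if $\mathrm{ww}_k\le\ell$ on $\mathcal F$, then $\mathsf W(k,\ell)$ determines $\mathcal M$ at cost $O(n^k\Delta^\ell)$. This proves Corollary 5.5. It also shows that items 1 and 2 of Corollary 5.6 are both equivalent to bounded $\mathrm{ww}_1$.

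Suppose $\mathrm{ww}_1(F)\le\ell$. Then $\mathrm{tw}(F)\le\ell$, and by Fact 2.1 every bramble is hit by a connected set of at most $\ell+1$ nodes. A geodesic cycle of length $m$ yields a bramble whose connected hitting sets have at least $\lceil m/2\rceil+1$ nodes [9, Lemma 7.1]. Thus $m\le2\ell$.

Conversely, bounded treewidth and bounded geodesic cycle length give a tree decomposition with connected bags of bounded size [9, Theorem 1.1]. Each such bag lies on a walk of bounded length. □

### A.6 Proof of Theorem 5.7

**The patterns.** Let $J_0$ be a path with two edges. Its ends are its *terminals*, and its other node is its *midpoint*. The graph $J_i$ has two terminals joined by three internally disjoint *branches*. Each branch consists of three copies of $J_{i-1}$ in series.

The copies of $J_i$ arising in the construction of $J_s$ are its *segments* of height $i$. A segment of positive height has nine *children*, three per branch. Segments of height zero are *leaves*. The terminals of a segment of height $i$ have distance $2\cdot3^i$ within it, and $|J_s|\le3\cdot9^s$.

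Each leaf lies in $s$ segments of heights $0,\dots,s-1$. Call it *good* if at least $s/6$ of these are the middle child of their branch. Let $\pi(S)$ be the fraction of the leaves in a segment $S$ that are good. A random leaf lies in $s/3$ middle children on average, so $s/3\le\pi(J_s)s+(1-\pi(J_s))s/6$. Goodness does not depend on which branches contain the leaf. Hence

$$\pi(J_s)\ge\tfrac15,\qquad \pi(S_1)+\pi(S_2)+\pi(S_3)=3\pi(S)\tag{4}$$

for each branch $S_1,S_2,S_3$ of $S$.

For $s\ge1$, put

$$M=s3^s,\qquad N=M9^s,\qquad t_s=50N3^s.$$

The *skeleton* is the $N\times N$ grid with each edge replaced by a copy of $J_s$, called a *gadget*. Midpoints of good leaves are *thin*, and all other nodes are *thick*. Obtain $F_s$ by replacing every thick node by $M$ copies, where copies of adjacent nodes are adjacent. We regard the skeleton as a subgraph of $F_s$ by using first copies. Both $\log|F_s|$ and $\log t_s$ are $\Theta(s)$, and $NM=\Theta(t_s\log t_s)$.

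**The selection rule.** Let $\varphi:J_s\to G$ be a homomorphism. For a segment $S$ of height $i$, let $a(S)\ge1$ be the number of walks of length $2\cdot3^i$ in $G$ between the images of its terminals.

Select $J_s$. In each branch of a selected segment, select the child $S'$ that minimizes $a(S')^{1/\pi(S')}$ among those with $\pi(S')>0$, breaking ties by position. Such a child exists by (4), and all selected leaves are good.

Call the resulting family of segments $\sigma$. Let $Z(\sigma)$ consist of the terminals of the selected segments and of their children, together with the midpoints of the selected leaves. The *trace* of $\varphi$ is $(\sigma,\varphi|_{Z(\sigma)})$. The rule inspects only nodes of $Z(\sigma)$. So every homomorphism that agrees with $\varphi$ there has the same selection.

**Lemma A.2.** *For fixed images of the terminals of $J_s$, there are at most $\Delta^{30\cdot3^s}$ traces.*

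*Proof.* Apply the rule inside any segment $S$ with $\pi(S)>0$. We show by induction that fixed terminal images allow at most $a(S)^{3/\pi(S)}$ traces. A leaf has at most $a(S)$ traces.

For a larger segment, consider a branch $S_1,S_2,S_3$ and fix the images $x,y$ of its two inner junctions. Let $\eta$ be the minimum in the selection rule. Then $a(S_j)\ge\eta^{\pi(S_j)}$ for each $j$, including those with $\pi(S_j)=0$. By induction and (4), the number of traces of the selected child is at most

$$\eta^3\le\big(a(S_1)a(S_2)a(S_3)\big)^{1/\pi(S)}.$$

Splitting walks at the two junctions gives $\sum_{x,y}a(S_1)a(S_2)a(S_3)=a(S)$. Since $1/\pi(S)\ge1$, the branch contributes at most $a(S)^{1/\pi(S)}$ possibilities. Multiplying over the three branches completes the induction. Finally, $a(J_s)\le\Delta^{2\cdot3^s}$ and $3/\pi(J_s)\le15$. □

*Proof of item 1.* Fix a selection $\sigma_g$ for every gadget $g$. The number of such choices does not depend on $G$. Let $Z_g$ be the copy of $Z(\sigma_g)$ in $g$. Call a map on $Z_g$ *valid* if it occurs in a trace with selection $\sigma_g$. Each homomorphism $F_s\to G$ is valid on all the sets $Z_g$ for exactly one choice of $(\sigma_g)$. It therefore suffices to count the valid homomorphisms for one choice.

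The selected midpoints separate the terminals of each gadget. They are thin, so they have no other copies. Hence each component of $F_s-\bigcup_gZ_g$ contains copies of at most one grid node. Assign the component to that grid node. If it contains none, it lies over a single gadget, and we assign it to either terminal of that gadget. All outside neighbors of a component assigned to $v$ lie in sets $Z_g$ with $g$ incident to $v$.

Number the grid nodes $v_1,\dots,v_{N^2}$ row by row. A gadget between $v_a$ and $v_b$ is *active* at $j$ if $a\le j\le b$. At most $N+3$ gadgets are active at $j$, and their terminals lie in the row of $v_j$ or an adjacent row.

Let $B_j$ consist of the components assigned to $v_j$ and the sets $Z_g$ of the active gadgets. Every edge lies in a bag. Every node occurs in an interval of bags, because the intervals of the gadgets at $v_j$ all contain $j$. So $(B_j)$ is a path decomposition.

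Extend $B_j$ to $U_j$ by adding:

- a shortest terminal-to-terminal path in each gadget of a spanning tree of those at most three rows;
- all copies of all nodes in the gadgets at $v_j$.

Let $R_j$ consist of the homomorphisms $F_s[U_j]\to G$ that are valid on each active $Z_g$. We bound $|R_j|$ in three stages. The paths form a tree with at most $6N3^s$ edges, which has at most $n\Delta^{6N3^s}$ images. This fixes the terminals of all active gadgets, so Lemma A.2 leaves at most $\Delta^{30(N+3)3^s}$ choices on their sets $Z_g$. At most $12N$ nodes remain, and they can be ordered so that each is adjacent to an earlier node. Since $N\ge27$,

$$|R_j|\le n\Delta^{6N3^s+30(N+3)3^s+12N}\le n\Delta^{t_s}.$$

The network first creates the walks of lengths $2\cdot3^i$ for $i\le s$ and counts them at their pairs of ends. It then creates all homomorphisms of $J_s$, of which there are at most $n\Delta^N$. Each reads the walk counts from its projections, computes its selection $\sigma$, and marks its restriction to $Z(\sigma)$ with $\sigma$.

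Membership in $R_j$ is now decided by the atomic type and the colors of projections. So the network can create the sets $R_j$ and evaluate (3), which counts the valid homomorphisms. Using a separate color field for each task, it does this for all choices of $(\sigma_g)$ and adds the results. Its cost is $O(n\Delta^{t_s})$. □

**Lemma A.3.** *The pattern $F_s$ has a bramble that no $(k,\ell)$-walkable set hits when $k<N/10$ and $\ell\le NM/14$.*

*Proof.* A *row route* is a skeleton path from one end of a grid row to the other, using only the gadgets of that row, with one copy chosen for each of its nodes. Define *column routes* likewise. A row route and a column route contain copies of a common grid node. The copy on one route is adjacent to a node of the other, so the routes touch. Hence the unions of one row route and one column route form a bramble.

Let $X$ be $(k,\ell)$-walkable, and project its covering walks to the skeleton. A skeleton node is *blocked* if all its copies lie in $X$. A segment is *broken* if every path between its terminals inside it contains a blocked node. We bound the number of broken gadgets.

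At most $4(\ell+k)/M$ gadgets contain a blocked thick node. At most $k$ gadgets contain an entire projected walk in their interior. Consider any other broken gadget. Mark it, and recursively mark one broken child in each branch of a marked segment. A marked segment of height $i$ contains exactly $3^i$ marked leaves. Each marked leaf has a blocked thin midpoint, and is therefore good.

Let $S$ be a marked middle child of height $i$. A projected walk visits a midpoint in $S$ and also a terminal of the gadget. It must therefore cross one of the two siblings of $S$ in its branch, using at least $2\cdot3^i$ edges of that sibling. The unmarked children of marked segments are pairwise edge-disjoint. So the number of edges used in this gadget is at least

$$\sum_{S\text{ marked middle child}}2\cdot3^{\mathrm{height}(S)}\ \ge\ 2\cdot3^s\cdot\frac s6=\frac M3.$$

The inequality counts the pairs of a marked leaf and a middle child containing it.

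Altogether, at most $7\ell/M+5k<N$ gadgets are broken. Some row and some column thus have no broken gadget. They carry routes that avoid $X$, so $X$ does not hit the bramble. □

*Proof of item 2.* Taking bases maps walks to walks. So the base set of every state of $\mathsf W(k,\ell)$ is $(k,\ell)$-walkable. Apply Lemma A.1 with $\Omega=\emptyset$ to the bramble of Lemma A.3. Once $N>10k$, this gives $\ell>NM/14=\Omega(t_s\log t_s)$. □

**Lemma A.4.** *In a templated network of cost $O(n\Delta^t)$, the entries of each state lie on one walk of length at most $6t$.*

*Proof.* Let $(Q,\mathbf u)$ be one of the templates, and let $X\neq\emptyset$ be the set of entries of $\mathbf u$. For an integer weighting of $Q$, form $\Omega$ and the graph $G^\circ$ as in Appendix A.3. Every $z\in\mathbb Z_q^\Omega$ gives an induced embedding $v\mapsto(v,z|_{\Omega_v})$. These produce $q^{h(X)}$ matches, so $h(X)\le L+tD$. Singleton weights give $|X|\le1+t$.

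For $r=0,\dots,R$, add weight one to each component of the subgraph induced by the nodes within distance $r$ of $X$. Let $c_r$ be the number of these components. Then $L=R+1$ and $D\le1$, so $\sum_{r\le R}(c_r-1)\le t$ for every $R$. In particular, $X$ lies in one component of $Q$.

Take a minimum spanning tree of $X$ in the metric of $Q$. Exactly $c_r-1$ of its edges are longer than $2r+1$. An edge of length $d$ therefore contributes $\lfloor d/2\rfloor$ to $\sum_r(c_r-1)$. The tree thus has length at most $2t+|X|-1\le3t$. Traversing it gives a walk of length at most $6t$ in $Q$, whose images cover the matches. □

*Proof of item 3.* By Lemma A.4, every base set is $(1,6t)$-walkable. Lemmas A.1 and A.3 give $6t>NM/14$. □

### A.7 Limitations and future work

**Scope of the model.** The results concern exact motif counts on worst-case inputs. They do not say that walk states distinguish every individual pair that an adaptive network distinguishes. The model is deterministic, and its states are tuples of input nodes. It does not cover random identifiers, contraction of unbounded node sets, or global encodings supplied free of charge. An FWL aggregation is charged per bundle, so fast matrix multiplication is also outside it.

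**Future work.** The best walk length in Theorem 5.4 that is independent of the pattern lies between $\Omega(t\log t)$ and $O(t\log^2t)$. We do not close this gap. By the bound $t\log|F|$, a better lower bound would require patterns of size superpolynomial in $t$.
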